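# Vanishing Influence in Bidirectionally Self-Normalizing Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal gradient norms across layers are commonly read as a sign that every layer of a deep network can be trained. Lu, Gould and Ajanthan obtain equal norms at initialization from orthogonal weights and Gaussian-Poincaré normalized activations. We determine the limit of this guarantee once training starts. For smooth, stable, nonlinear activations, any method that makes $o(d)$ passes through a network of width $d$, and moves each layer by at most a small constant, can change the objective by only $O(1/j)$ through all the layers below the top $j$. We find the optimal order for every allocation of update sizes and attain it with one gradient step. It follows that small-step gradient descent recreates vanishing gradients while the weights stay exactly orthogonal. The proof is an overlap gap argument that couples the forward and backward passes.

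## 1 Introduction

Much of the theory of deep networks aims to deliver a gradient of the right size to every layer. Critical initialization [1, 2] and dynamical isometry [3] were developed for this purpose. Bidirectionally self-normalizing neural networks (BSNNs) [4] achieve it while keeping every layer strongly nonlinear: as the width grows, the gradient norms of all layers become equal.

That theorem concerns random weights. Its authors note that vanishing gradients may return when an isometric network is trained without constraints, and they present constrained nonlinear layers as the alternative. One would therefore like to strengthen the theorem in two ways. Self-normalization should persist under orthogonality-preserving training, and layers with equal gradients should be equally able to lower the objective.

We show that both statements are false. There are three contributions. First, we bound the influence of each layer on the objective, for every training method that makes a sublinear number of passes. Second, we construct orthogonal updates that match the bound up to a constant. Third, we prove that during gradient descent the sum of the squared gradient norms, which starts at the depth $L$, has a time average bounded independently of $L$.

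## 2 Theory

This section states the results; the proofs are in the Appendix. For $a,b\in\mathbb R^d$ write $\langle a,b\rangle=a^Tb/d$ and $|a|=\|a\|_2/\sqrt d$. Functions and products of vectors act entrywise.

**Definition 1 (Updated Network).** Given initial weights $W_1,\dots,W_L$, an input $x_1$ and updates $p_1,\dots,p_L\in\mathbb R^d$, let
$$h_l=W_lx_l+p_l,\qquad x_{l+1}=\phi(h_l).$$
The size of the $l$-th update is $\eta_l=|p_l|$. We write $x_l^\circ,h_l^\circ$ when all updates are zero.

Replacing $W_l$ by $\widetilde W_l$ is the case $p_l=(\widetilde W_l-W_l)x_l$, so that $\eta_l\le\|\widetilde W_l-W_l\|_{\rm op}|x_l|$. Changes to biases or to the input are also included.

### 2.1 Constraints on Training Methods

**Definition 2 (Query Method).** A $T$-query method is a randomized algorithm that knows $\phi$, $x_1$ and the objective. It adaptively requests at most $T$ products $W_lz$ or $W_l^Tz$ and then outputs $p_1,\dots,p_L$.

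No other limit is placed on its computation. If the current weights are $R_lW_l+U_l$ with $R_l,U_l$ known, backpropagation on one example costs $2L$ queries. The definition thus covers mini-batch gradient descent, momentum, Adam and descent on the orthogonal group, with arbitrary step sizes.

### 2.2 Constraints on Activation Functions

Let $z\sim\mathcal N(0,1)$ and $V(s)=\mathbb E\,\phi(\sqrt s z)^2$. Following [4], $\phi$ is Gaussian-Poincaré normalized (GPN) if $\mathbb E\,\phi(z)^2=\mathbb E\,\phi'(z)^2=1$.

**Definition 3 (Stability).** A GPN function is stable if $V'(1)=\mathbb E[z\phi(z)\phi'(z)]<1$.

Since $V'(1)=(\mathbb E[z^2\phi(z)^2]-1)/2\ge-1/2$, stability says that small errors in the forward norm decay geometrically. When $V'(1)>1$ they are amplified instead.

### 2.3 Influence Theorems

If every layer has gradient norm one, a first-order expansion predicts that the objective can fall by $\sum_l\eta_l$. The correct quantity is the following.

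**Definition 4 (Influence).**
$$\Lambda(\eta_1,\dots,\eta_L)=\max_{1\le j\le L}\ \min\Big\{\frac1j,\ \eta_{L-j+1}+\dots+\eta_L\Big\}.$$

**Assumptions.**

1. *The input and the objective are fixed, with $|x_1|=1$ and $|E(a)-E(b)|\le|a-b|$.*
2. *The matrices $W_l$ are independent and Haar distributed on the orthogonal group.*
3. *$\phi$ is GPN, and $\phi$ and $\phi'$ are Lipschitz.*
4. *$\phi$ is stable and not affine.*

Assumptions 2 and 3 are the setting of [4]. Throughout, the positive constants $c,C,\eta_*,t_*$ depend **only on $\phi$**.

**Theorem 1 (Vanishing Influence).** *For every $L$ and $\delta>0$ there is $\kappa>0$ such that, for all $d\ge1/\kappa$ and every $\kappa d$-query method, the following holds with probability at least $1-e^{-\kappa d}$. If $\max_l\eta_l\le\eta_*$, then*
$$|E(x_{L+1})-E(x^\circ_{L+1})|\le C\Lambda(\eta_1,\dots,\eta_L)+\delta,$$
*and the empirical law of the entries of each $h_l$ is within 2-Wasserstein distance $C\Lambda(\eta_1,\dots,\eta_l)+\delta$ of $\mathcal N(0,1)$.*

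If the top $j$ layers are frozen, the bound is $C/j+\delta$, however many layers are trained beneath them. Exceeding it takes at least a number of queries linear in $d$, and $Ld$ queries already reveal the whole network.

**Theorem 2 (Attained Influence).** *Let $E(x)=-\langle v,x\rangle$, with $v$ uniform on $\{|v|=1\}$ and independent of the weights. For any budgets $\bar\eta_1,\dots,\bar\eta_L\ge0$, a $3L$-query method produces orthogonal weights such that, with probability tending to one as $d\to\infty$, all $\eta_l\le\bar\eta_l$ and*
$$E(x^\circ_{L+1})-E(x_{L+1})\ge c\,\Lambda(\bar\eta_1,\dots,\bar\eta_L).$$

Thus $\Lambda$ gives the exact order for every allocation of small budgets.

Next consider gradient descent on the orthogonal group, started at $\widetilde W_l=W_l$. With $\nabla_l=\partial E/\partial\widetilde W_l$, a step of size $\Delta$ is
$$\widetilde W_l\leftarrow e^{-\Delta S_l}\widetilde W_l,\qquad S_l=\tfrac12\big(\nabla_l\widetilde W_l^T-\widetilde W_l\nabla_l^T\big).$$

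**Theorem 3 (Return of Vanishing Gradients).** *Suppose also that $x\mapsto d\,\nabla E(x)$ is 1-Lipschitz. Fix $L$ and $t\in(0,t_*]$. Let $d\to\infty$ with $\Delta\sqrt d\to0$ and $\Delta d\to\infty$, and run $T=\lfloor t/\Delta\rfloor$ steps. With probability tending to one, the objective falls by at most $C\sqrt t$ and*
$$\frac1T\sum_{k=0}^{T-1}\sum_{l=1}^L\|\nabla_l^{(k)}\|_F^2\le\frac C{\sqrt t}.$$
*If $E(x)=-\langle v,x\rangle$ with $v\in\{\pm1\}^d$, then at least half of the steps also satisfy*
$$\frac{\max_l\|\nabla_l\|_F}{\min_l\|\nabla_l\|_F}\ge c\,L^{1/2}t^{1/4}.$$

This ratio is the measure of vanishing gradients used in [4]. For random signs $v$, every $\|\nabla_l\|_F$ tends to one at initialization. Taking $t$ of order $L^{-2}$ shows that the ratio passes any given constant while the objective has fallen by only $O(1/L)$. Taking $t=t_*$ gives a ratio of at least $c\sqrt L$.

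**Sketch of the proofs.** Each query reveals one Gaussian vector. The final $h_l$ is therefore Gaussian up to the update and a correction of some size $w_l$, inherited from the backward queries. Only these two terms can move the objective. Gaussian-Poincaré normalization makes one layer neutral: to leading order $w_{l+1}\le w_l+\eta_l$, and near equality forces the correction into one particular form.

Suppose $w_l$ stays near $w$ for many multiples of $1/w$ layers. We run the method twice, with shared randomness up to a time chosen so that the backward signals have correlation $1/2$ at a chosen layer. Their difference separates the forward signals. The separated forward signals then decorrelate the backward signals by more than the correlation $1/2$ allows. So $w_l$ loses a fixed fraction every $O(1/w)$ layers, which gives the rate $1/j$.

## 3 Examples

Tanh-GPN, $\phi=a\tanh+b$, satisfies Assumptions 3 and 4, because
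$$V'(1)=a^2\,\mathbb E[z\tanh z\operatorname{sech}^2z]<a^2\,\mathbb E\tanh^2z\le1.$$
So does ELU-GPN with the constants of [4], for which $V'(1)\approx0.88$. Nonlinearity is necessary, since the first-order prediction is exact for $\phi(x)=x$ and a linear objective.

The table evaluates Theorems 1 and 2 for $\eta,\rho\le\eta_*$, up to constants.

| Budget | First-order prediction | Best attainable decrease |
|---|---|---|
| $\eta$ in the $j$-th layer from the top | $\eta$ | $\min(\eta,1/j)$ |
| $\eta$ in each layer of the lower half | $L\eta$ | $\min(L\eta,1/L)$ |
| $\eta$ in every layer | $L\eta$ | $\min(L\eta,\sqrt\eta)$ |
| $\sum_l\eta_l^2\le\rho^2$ | $\rho\sqrt L$ | $\min(\rho\sqrt L,\rho^{2/3})$ |

## 4 Discussion

Signal propagation theory shows that the correlation of two inputs tends to one at a polynomial rate in smooth critical networks [5]; see [6] for a recent treatment. Martens et al. [7] connect this degeneration to slow training, and Balduzzi et al. [8] show that gradients at different inputs decorrelate. Both effects enter Lemma 3. Those works treat inputs chosen independently of the weights, or the kernel regime. Our updates may depend on the weights in an arbitrary adaptive way.

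The closest results on training are by Jelassi et al. [9] and Chizat and Netrapalli [10]. They find the depth dependence of feature updates in ReLU networks, to first order in one gradient step. At that order, layers with equal gradient norms and equal step sizes lower the loss equally. The finite-width expansions for orthogonal weights in [11, 12] describe statistics at initialization. We know of no earlier bound on the influence of a layer that holds for all query methods.

Several ideas in the proof are borrowed. Revealing a Haar matrix one product at a time is standard [13, 14], and the query model appears in [15]. The decomposition into a Gaussian and a small correction parallels the Wasserstein bound of Montanari and Zhou for a single matrix [16]. Overlap gaps as barriers to algorithms come from Gamarnik and Sudan [17], and branching an online algorithm into conditionally independent runs is used in [18]. The new ingredient is the gap itself, which accumulates over many layers from the interaction of the two passes.

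## 5 Conclusion

In a smooth, stable, nonlinear BSNN, equal gradient norms coexist with an influence that decays as the inverse distance from the output. The norm-preservation theorems of [4] therefore cannot be extended along gradient descent.

The results have limits. The width tends to infinity before the depth, and $\kappa$ is not explicit. ReLU is excluded by Assumption 3. Theorem 3 concerns small steps on one example, so it does not contradict the stochastic gradient experiments of [4]. Whether Theorem 1 holds without a limit on queries remains open.

## References

1. B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.
2. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR 2017.
3. J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS 2017.
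4. Y. Lu, S. Gould, T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169.
5. S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019.
6. A. Combette, N. Pustelnik, A. Venaille. Correlation flow in deep neural networks. arXiv:2608.08350.
7. J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
8. D. Balduzzi et al. The shattered gradients problem. ICML 2017.
9. S. Jelassi et al. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.
10. L. Chizat, P. Netrapalli. The feature speed formula. NeurIPS 2024.
11. H. Day, Y. Kahn, D. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765.
12. M. Guillen, J. Gerken. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563.
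13. S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
14. Y. M. Lu. Householder Dice. IEEE Trans. Inf. Theory, 2021.
15. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
16. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. 2022.
17. D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. Ann. Probab., 2017.
18. D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. COLT 2023.

## Appendix A. Proofs

**Notations.** For scalar random variables, $\|\cdot\|$ is the $L^2$ norm. Let $M\ge1$ bound $|\phi'|$ and the Lipschitz constant of $\phi'$. The functions $V(s)$ and $\chi(s)=\mathbb E\,\phi'(\sqrt sz)^2$ are smooth for $s>0$. Fix $\lambda\in(|V'(1)|,1)$ and $\sigma\in(0,1/2)$ such that $|V(s)-1|\le\lambda|s-1|$ whenever $|s-1|\le\sigma$.

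A sequence $X_d$ is *negligible* if $\mathbb P(|X_d|>\delta)$ is exponentially small in $d$ for every $\delta>0$. From an event of probability $e^{-o(d)}$ we can remove a vanishing fraction so that a given negligible sequence tends to zero uniformly on the rest.

For $d$ independent Gaussian samples of fixed dimension and bounded covariance, the 2-Wasserstein distance between the empirical and true laws is negligible. Indeed, its mean tends to zero, and it is an $O(d^{-1/2})$-Lipschitz function of standard Gaussians.

### A.1 Queries

Consider methods with $T=o(d)$ and $L$ fixed. We put them in a normal form. Fix the random seed. Make $W_1x_1$ the first query, and append the $L$ queries that evaluate the updated network. Insert dummy queries so that the layer and direction of each query follow a fixed cyclic schedule. We still have $T=o(d)$. Let $F_l$ and $B_l$ index the queries to $W_l$ and to $W_l^T$.

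For each layer keep an input list and an output list, both orthonormal for $\langle\cdot,\cdot\rangle$, with $W_l$ mapping the first to the second. By Gram–Schmidt, we may assume that query $i\in F_l$ is a unit vector $\xi_i$ orthogonal to the input list. We add $\xi_i$ to that list and its answer $\hat g_i$ to the output list. For $i\in B_l$ the two lists exchange roles.

By Haar invariance, given the past, $\hat g_i$ is uniform on the unit sphere orthogonal to the list it joins. We may therefore generate the whole run from independent $g_i\sim\mathcal N(0,I_d)$ by setting $\hat g_i=\Pi_ig_i/|\Pi_ig_i|$, where $\Pi_i$ projects orthogonally to that list. Then $\xi_i$ is a function of $g_1,\dots,g_{i-1}$.

**Lemma 1.** *For $J=F_l$ or $J=B_l$, the quantity $\sup_{\sum c_i^2\le1}\big|\sum_{i\in J}c_i(\hat g_i-g_i)\big|$ is negligible.*

*Proof.* Write $g_i=|\Pi_ig_i|\hat g_i+d^{-1/2}\sum_jZ_{ji}f_j$, where the $f_j$ are the earlier members of the list. These are determined by the past, so the $Z_{ji}$ are independent standard Gaussians in a deterministic pattern. The supremum is at most
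$$\max_i\big|1-|\Pi_ig_i|\big|+\|Z\|_{\rm op}/\sqrt d.$$
Filling in the missing entries and applying Jensen's inequality gives $\mathbb E\|Z\|_{\rm op}\le2\sqrt T$. Both terms are now negligible by Gaussian concentration. ∎

### A.2 One layer

**Lemma 2.** *There are $C_1\ge1$ and a nondecreasing function $\omega$ on $[0,1]$, with $\omega(u)\ge u$ and $\omega(0+)=0$, such that the following holds. Let $G\sim\mathcal N(0,s)$ and $\gamma\sim\mathcal N(0,1)$ be independent, with $|s-1|\le1/2$. Let $h$ be any random variable with $\|h-G\|=u\in(0,1]$, and let $w=\mathbb E[\gamma\phi(h)]$. Define*
$$D=\phi'(G),\quad h=G+u(D\gamma+r),\quad P=C_1|s-1|+u\,\omega(u),\quad \alpha^2=1-\frac wu+P.$$
*Then $\alpha^2\ge0$, $|w|\le Mu$, $\alpha\le C$, and*
$$\|r\|^2+|s-1|+u^2+|1-w/u|\le C\alpha^2,\tag{1}$$
$$\|\phi(h)-\phi(G)-uD^2\gamma\|\le Cu\alpha,\qquad|\mathbb E\,\phi(h)^2-V(s)|\le Cu\alpha.\tag{2}$$
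*If $\zeta$ is a centered Gaussian of variance at most one, independent of $(G,\gamma)$, then*
$$\big|\mathbb E[\zeta\phi(h)]-u\,\mathbb E[\zeta Dr]\big|\le Cu\alpha^2.\tag{3}$$

*Proof.* Let $Q=\phi(h)-\phi(G+uD\gamma)-uDr$. Pointwise,
$$|Q|\le M^2u^2|\gamma||r|+Mu|r|\min(2,u|r|).$$
Let $\zeta$ be any centered Gaussian of variance at most one. Multiplied by $|\zeta|$, the last term is at most $ur^2/8$ where $|\zeta|\le1/(8Mu)$, and at most $16M^2u^2\zeta^2|r|$ elsewhere. Hence
$$\mathbb E|\zeta Q|\le u\|r\|^2/8+Cu^2\|r\|\le u\|r\|^2/4+Cu^3.\tag{4}$$

Gaussian integration by parts gives
$$\mathbb E[\gamma\phi(G+uD\gamma)]=u\,\mathbb E[D\phi'(G+uD\gamma)]=u\chi(s)+o(u^2).$$
For the last equality, $u^{-1}D(\phi'(G+uD\gamma)-D)$ is dominated by $M^3|\gamma|$ and converges almost surely to $D^2\phi''(G)\gamma$, which has mean zero. The convergence in $L^1$ is uniform in $s$, because the density of $G$ is at most twice that of $\mathcal N(0,2)$.

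Since $\|D\gamma+r\|=1$,
$$2\,\mathbb E[D\gamma r]=1-\chi(s)-\|r\|^2.\tag{5}$$
Together with (4) for $\zeta=\gamma$, these identities give
$$w/u\le(1+\chi(s))/2-\|r\|^2/4+o(u).$$
We can thus choose $C_1$ and $\omega$ so that $1-w/u\ge\|r\|^2/4-P/2$. Then $\alpha^2\ge\|r\|^2/4+P/2$ and $|1-w/u|\le\alpha^2$, which proves (1). Also $w=\mathbb E[\gamma(\phi(h)-\phi(G))]$, so $|w|\le Mu$ and $\alpha\le C$.

The first norm in (2) is at most $Mu\|r\|+Cu^2\le Cu\alpha$. The second bound follows because $\mathbb E[\phi(G)D^2\gamma]=0$. Finally, (3) follows from (4), (1) and $\mathbb E[\zeta\phi(G+uD\gamma)]=0$. ∎

**Lemma 3.** *Let $(G,\gamma,h)$ and $(G',\gamma',h')$ satisfy the hypotheses of Lemma 2 with the same $s,u,w$. Suppose that $(G,G')$ and $(\gamma,\gamma')$ are independent Gaussian pairs with $\mathbb EGG'=s-a$ and $\mathbb E\gamma\gamma'=1-b$, where $0\le a\le s$ and $0\le b\le1$. Suppose also that*
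$$\mathbb E[\gamma'\phi(h)]=\mathbb E[\gamma\phi(h')]=(1-b)w.\tag{6}$$
*Then*
$$\tfrac12\|(h-G)-(h'-G')\|^2\ge u^2\big(b+c(1-b)a-C\alpha\sqrt a-C\alpha^2\big),\tag{7}$$
$$\tfrac1{\sqrt2}\|(\phi(h)-w\gamma)-(\phi(h')-w\gamma')\|\ge\sqrt{ae^{-C(a+|s-1|)}+cu^2b}-Cu\alpha.\tag{8}$$

*Proof.* The derivative $\phi'$ is continuous and not constant. Hence $\operatorname{Var}D$, $\operatorname{Var}\phi(G)$ and $\mathbb E(D^2-1)^2$ are all at least $c$ for $|s-1|\le1/2$. If $f(\sqrt s\,\cdot)$ has orthonormal Hermite coefficients $f_k$, then
$$\tfrac12\|f(G)-f(G')\|^2=\sum_{k\ge1}f_k^2\big(1-(1-a/s)^k\big)\ge\frac as\operatorname{Var}f(G).\tag{9}$$
In particular $ca\le\frac12\|D-D'\|^2\le M^2a$, where $D'=\phi'(G')$.

For (7), first compute
$$\tfrac12\|D\gamma-D'\gamma'\|^2=\chi(s)b+\tfrac12(1-b)\|D-D'\|^2\ge b+c(1-b)a-C\alpha^2.$$
It remains to bound the cross term $\mathbb E[(D\gamma-D'\gamma')(r-r')]$. By (5) and (1), $\mathbb E[D\gamma r]=O(\alpha^2)$. The Gaussian $\zeta=\gamma'-(1-b)\gamma$ is independent of $(G,\gamma)$, and $\mathbb E[\zeta\phi(h)]=0$ by (6). So (3) gives $\mathbb E[\zeta Dr]=O(\alpha^2)$. Therefore
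$$\mathbb E[D'\gamma'r]=\mathbb E[(D'-D)\gamma'r]+(1-b)\mathbb E[D\gamma r]+\mathbb E[\zeta Dr]=O(\alpha\sqrt a+\alpha^2).$$
The terms with $r'$ are symmetric, and (7) follows.

For (8), the bounds (1) and (2) show that $\phi(h)-w\gamma$ is within $Cu\alpha$ of $\phi(G)+u(D^2-1)\gamma$. The differences $\phi(G)-\phi(G')$ and $(D^2-1)\gamma-(D'^2-1)\gamma'$ are orthogonal. Half the squared norm of the second is at least $b\,\mathbb E(D^2-1)^2\ge cb$.

For the first, apply (9) to $f=\phi$, for which $\sum kf_k^2=s\chi(s)$ and $\sum k(k-1)f_k^2\le s^2M^2$. Using $1-(1-x)^k\ge kx-\binom k2x^2$, we get
$$\tfrac12\|\phi(G)-\phi(G')\|^2\ge a\max\{c,\ \chi(s)-M^2a/2\}\ge ae^{-C(a+|s-1|)}.\qquad∎$$

We will apply these lemmas along sequences in which $s,u,w,a,b$ are fixed and the equalities involving $h,h'$ hold up to $o(1)$. The same proofs give the conclusions up to $o(1)$.

### A.3 Many layers

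Take a sequence of methods in normal form, together with events of probability $e^{-o(d)}$ on which $\max_l\eta_l\le\eta_*\le1$. We extract deterministic limits, passing to subsequences as needed.

Each $x_l$ lies in the span of its final input list, so
$$x_l=\sum_{F_l}c_i\xi_i+\sum_{B_l}c_i\hat g_i,\qquad W_lx_l=\sum_{F_l}c_i\hat g_i+\sum_{B_l}c_i\xi_i.$$
The vector $(c_i)_{i\le T}$ lies in a ball whose radius does not depend on $d$. This ball has a $(T/d)$-net of size $e^{o(d)}$. Hence on a sub-event $\mathcal S$ of probability $e^{-o(d)}$, the vector is within $o(1)$ of a *deterministic* vector, which we call $(c_i)$ from now on.

Let $(\hat c_i)_{i\in B_l}$ be the unit vector along $(c_i)_{i\in B_l}$, chosen arbitrarily if the latter is zero. Define
$$G_l=\sum_{F_l}c_ig_i,\quad\gamma_{l-1}=\sum_{B_l}\hat c_ig_i,\quad s_l=\lim\sum_{F_l}c_i^2,\quad w_l^2=\lim\sum_{B_l}c_i^2.$$
Using Lemma 1, shrink $\mathcal S$ so that, uniformly on it,
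$$x_l-w_l\gamma_{l-1}=\sum_{F_l}c_i\xi_i+o(1),\qquad h_l-G_l=\sum_{B_l}c_i\xi_i+p_l+o(1),\tag{10}$$
$$\Big\langle\sum_{B_l}e_ig_i,\ x_l\Big\rangle=w_l\sum_{B_l}e_i\hat c_i+o(1)\quad\text{whenever }\sum e_i^2\le1.\tag{11}$$
By pigeonholing again, we may assume that $|p_l|$ and $|h_l-G_l|$ converge uniformly on $\mathcal S$ to constants $\eta_l$ and $u_l$. Then $|u_l-w_l|\le\eta_l$, $s_1=1$ and $w_1=0$. For $l\le0$ set $s_l=1$ and $u_l=w_l=\eta_l=0$.

Regard a vector as a random variable by reading a uniformly random coordinate. The vectors $G_l,\gamma_l$ are independent Gaussians, so we may assume that their joint empirical law converges uniformly on $\mathcal S$. They can then be coupled within $o(1)$ in $L^2$ to exact Gaussians.

For $l<L$ we have $\langle\gamma_l,\phi(h_l)\rangle\to w_{l+1}$ and $|\phi(h_l)|^2\to s_{l+1}+w_{l+1}^2$. If $|s_l-1|\le\sigma$ and $u_l\le1$, Lemma 2 therefore gives
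$$w_{l+1}=u_l(1-\alpha_l^2+P_l)\le Mu_l,\qquad|s_{l+1}-1|\le\lambda|s_l-1|+Cu_l\alpha_l.\tag{12}$$
When $u_l=0$ this holds with $\alpha_l=0$. By induction, (12) holds for all $l<n$ as long as $u_1,\dots,u_{n-1}$ are below a small constant.

**Lemma 4.** *There are $k\in\mathbb N$ and $\varepsilon,w_*>0$, depending only on $\phi$, with the following property. Let $n\le L$, $w=w_n\in(0,w_*]$, and $u_l\le w_*$ for all $l<n$. Put $N=\lceil1/w\rceil$ and $I=\{n-(k+2)N,\dots,n-1\}$. If $\sum_{l\in I}\eta_l\le\varepsilon w$, then $w_l>(1+\varepsilon)w$ for some $l\in I$.*

*Proof.* We choose $k$ large, then $\varepsilon$ small, then $w_*$ small. The constants $c,C,c_2,C_2$ do not depend on these choices.

Suppose $w_l\le(1+\varepsilon)w$ on $I$, so that $u_l\le2w$ there. Put $l_0=n-(k+1)N$ and $m=l_0+N$. Unmarked sums over layers run over $l_0\le l<n$.

*Step 1: the losses $\alpha_l$ are small.* By (12), $|s_l-1|\le\lambda^N+Cw\le Cw$ for $l_0\le l\le n$, so $\sum P_l\le Ck$. Summing the first relation in (12) from any $j\in[l_0,n)$ gives
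$$w+\sum_{l=j}^{n-1}u_l\alpha_l^2\le w_j+\varepsilon w+2w\sum P_l.\tag{13}$$
Hence $\sum u_l\alpha_l^2\le Ckw$. The second relation and Cauchy–Schwarz now yield
$$\sum|s_l-1|\le Cw+C\Big(\sum u_l\Big)^{1/2}\Big(\sum u_l\alpha_l^2\Big)^{1/2}\le Ck\sqrt w.$$
Thus $\sum P_l\le Ck(\sqrt w+\omega(2w))\le\varepsilon/2$. Returning to (13), we get $w_j\ge(1-2\varepsilon)w$ and $\sum u_l\alpha_l^2\le3\varepsilon w$. In particular $l_0\ge2$, and
$$\frac w2\le u_l\le2w,\qquad\sum\alpha_l^2\le6\varepsilon,\qquad w\sum\alpha_l\le C\sqrt{k\varepsilon w}.\tag{14}$$

*Step 2: two runs.* Realize the $g_i$ as the unit increments of a Brownian motion in $\mathbb R^d$. Generate a second run, marked by primes, from a motion that agrees with the first up to a deterministic time $\tau\in[0,T]$ and continues independently. Then $g_i$ and $g_i'$ have correlation $\theta_i=\min\{1,(\tau-i+1)_+\}$. Define
$$a_l=\lim\sum_{F_l}c_i^2(1-\theta_i),\qquad b_l=\lim\sum_{B_{l+1}}\hat c_i^2(1-\theta_i).$$
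The second sum moves continuously from 1 to 0 as $\tau$ increases. Choose $\tau=\tau_d$ so that $b_m=1/2$.

Given the shared history $\mathcal F_\tau$, the two runs are independent and identically distributed. Thus $\mathbb P(\mathcal S\cap\mathcal S')\ge\mathbb P(\mathcal S)^2=e^{-o(d)}$. Let $\mathbb E_*$ denote expectation conditional on $\mathcal S\cap\mathcal S'$. Under this law the runs are still i.i.d. given $\mathcal F_\tau$. So for any vector function $Y$ of a run and any $\mathcal F_\tau$-measurable $Y_0$,
$$\tfrac12\mathbb E_*|Y-Y'|^2\le\mathbb E_*|Y-Y_0|^2.\tag{15}$$
Every $\xi_i$ with $\theta_i>0$ is $\mathcal F_\tau$-measurable. By (10) and orthonormality, the right side of (15) can be made at most

- $(w_l\sqrt{b_{l-1}}+\eta_l)^2+o(1)$ for $Y=h_l-G_l$;
- $a_{l+1}+o(1)$ for $Y=\phi(h_l)-w_{l+1}\gamma_l$.

We bound the left side by Lemma 3. Outside an event of conditional probability $o(1)$, the empirical law of $(G_l,G_l',\gamma_l,\gamma_l')$ converges to the required Gaussian law.

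To verify (6), write $g_i'=\theta_ig_i+(1-\theta_i^2)^{1/2}g_i''$, with $g''$ standard Gaussian and independent of the first run. On $\mathcal S$, the contribution of $g''$ to $\langle\gamma_l',\phi(h_l)\rangle$ is negligible. By (11), the remainder is $(1-b_l)w_{l+1}+o(1)$. The other equality in (6) is symmetric.

Combining (7), (8), (14) and (15), and using $w_l\le u_l+\eta_l$, we obtain for $l_0\le l<n$
$$b_{l-1}\ge b_l+c(1-b_l)a_l-C\alpha_l\sqrt{a_l}-C\alpha_l^2-C\eta_l/w,\tag{16}$$
$$\sqrt{a_{l+1}}\ge\sqrt{a_le^{-C(a_l+|s_l-1|)}+cw^2b_l}-Cw\alpha_l.\tag{17}$$

*Step 3: the backward inequality bounds $\sum_{l\ge m} a_l$.* Put $\varepsilon_l=C(\alpha_l^2+\eta_l/w)$ with $C$ large. For small $\varepsilon$ we have $\sum\varepsilon_l\le1/10$. If $b_l\le3/4$, Young's inequality turns (16) into
$$b_{l-1}\ge b_l+ca_l-\varepsilon_l.\tag{18}$$
If $b_l>3/4$, then (16) gives $b_{l-1}\ge3/4-C\sqrt\varepsilon\ge2/3$. In both cases,
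$$\min(b_{l-1},2/3)\ge\min(b_l,2/3)-\varepsilon_l.$$
Since $b_m=1/2$, it follows that $b_l\ge2/5$ for $l_0\le l\le m$ and $b_l\le3/5$ for $m\le l<n$. Summing (18) over the latter range gives
$$\sum_{l=m}^{n-1}a_l\le C_2.\tag{19}$$

*Step 4: the forward inequality violates this bound.* For $l_0\le l<m$ we have $b_l\ge2/5$, $a_l\le3/2$ and $|s_l-1|\le Cw$. For small $w$, (17) therefore implies
$$\sqrt{a_{l+1}}\ge\Psi(\sqrt{a_l})-Cw\alpha_l,\qquad\Psi(x)=\sqrt{e^{-Cw}\min(x^2,w)+cw^2},$$
where we may take $c\le1/2$. The map $\Psi$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Its first $N$ iterates from zero have squares at most $Ncw^2\le w$, so $\Psi^N(0)^2\ge Ncw^2e^{-CwN}$. Since $1\le Nw\le2$, (14) gives
$$\sqrt{a_m}\ge c\sqrt w-C\sqrt{k\varepsilon w}.$$

For $m\le l<n$, drop the term $cw^2b_l$ in (17) and iterate. Using (19) and $\sum|s_l-1|\le1$, we get
$$\sqrt{a_l}\ge e^{-C(C_2+1)}\sqrt{a_m}-C\sqrt{k\varepsilon w}\ge\big(2c_2-C\sqrt{k\varepsilon}\big)\sqrt w$$
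for some $c_2>0$. Choose $k>C_2/c_2^2$, and then $\varepsilon$ with $C\sqrt{k\varepsilon}\le c_2$. The sum in (19) is at least $kNc_2^2w>C_2$, a contradiction. ∎

Write $H_n(j)=\eta_{n-j}+\dots+\eta_{n-1}$ and $\Lambda_n=\max_{j\ge1}\min\{1/j,H_n(j)\}$. Thus $\Lambda_n=\Lambda(\eta_1,\dots,\eta_{n-1})$.

**Lemma 5.** *If $\eta_*$ is small enough, then $u_n+|s_n-1|\le C\Lambda_{n+1}$ for all $n\le L$.*

*Proof.* Let $K=2(k+2)$ and $A=K(1+\varepsilon)/\varepsilon$. We first prove $w_n\le A\Lambda_n$ by induction, starting from $w_1=0$.

Always $\Lambda_l\le\sqrt{\eta_*}$. The induction hypothesis thus gives $u_l\le(A+1)\sqrt{\eta_*}$ for $l<n$, and (12) gives $w_n\le M(A+1)\sqrt{\eta_*}$. Choose $\eta_*$ so that both are at most $w_*$.

Suppose $w=w_n>A\Lambda_n$, and let $j=\lfloor A/w\rfloor$. Since $1/j>\Lambda_n$, we have $H_n(j)\le\Lambda_n<w/A\le\varepsilon w$. The window $I$ has at most $K/w$ elements, hence at most $j$. Lemma 4 gives $l\in I$ with $w_l>(1+\varepsilon)w$.

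By induction, $\Lambda_l>(1+\varepsilon)w/A$. So some $i<A/((1+\varepsilon)w)$ satisfies $H_l(i)>w/A$. But
$$i+(n-l)\le\frac{A/(1+\varepsilon)+K}{w}=\frac Aw,$$
so $H_n(j)\ge H_l(i)>w/A$. This contradiction completes the induction.

The definition of $\Lambda_l$ gives $\eta_l\le\Lambda_{l+1}$, and $\Lambda_l\le(n+2-l)\Lambda_{n+1}$ for $l\le n+1$. Hence $u_l\le(A+1)(n+2-l)\Lambda_{n+1}$ for $l\le n$. Finally, (12) gives $|s_n-1|\le C\sum_{l<n}\lambda^{n-1-l}u_l\le C\Lambda_{n+1}$. ∎

### A.4 The theorems

*Proof of Theorem 1.* Let $\mu_d$ be the mean of $E(\phi(g))$ for $g\sim\mathcal N(0,I_d)$. It suffices to prove the theorem with $\mu_d$ in place of $E(x^\circ_{L+1})$, because that version also applies to the method that outputs zero.

If it fails for some $L$ and $\delta$, there is a sequence $d\to\infty$ of inputs, objectives and $o(d)$-query methods that violate it with probability $e^{-o(d)}$. Apply Section A.3 to these events.

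Let $z_n$ be $G_n$ scaled to unit variance, so that $z_n\sim\mathcal N(0,I_d)$. By Lemma 5, $|h_n-z_n|\le C\Lambda_{n+1}+o(1)$ on $\mathcal S$. The distance from the empirical law of $z_n$ to $\mathcal N(0,1)$ is negligible. So is $E(\phi(z_L))-\mu_d$, by Gaussian concentration.

Since $E\circ\phi$ is $M$-Lipschitz and $\Lambda$ is continuous, both conclusions hold on most of $\mathcal S$ for large $d$. This contradicts the choice of $\mathcal S$. ∎

*Proof of Theorem 2.* Assume $\Lambda(\bar\eta)>0$, and let $j$ attain the maximum in its definition. For a small constant $c_0\le1/3$, choose $0\le\beta_l\le\bar\eta_l/3$ supported on the top $j$ layers, with
$$H:=\sum_l\beta_l=c_0\Lambda(\bar\eta)\le c_0/j.$$
Compute $h_l^\circ$ and the backward signals $y_L=\phi'(h_L^\circ)v$ and $y_l=\phi'(h_l^\circ)\,W_{l+1}^Ty_{l+1}$. In a second forward pass set
$$h_l=\nu_l(W_lx_l+\beta_ly_l),$$
with $\nu_l>0$ chosen so that $|h_l|=|x_l|$. Composing $W_l$ with a planar rotation realizes this update, and $\eta_l\le2\beta_l|y_l|$.

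Apply Lemma 1 and the law of large numbers, one query at a time. In probability and up to $o(1)$, the first two passes give
$$h_l^\circ=G_l,\qquad y_l=D_l\gamma_l,\qquad W_l^Ty_l=\gamma_{l-1},\qquad v=\gamma_L.$$
Here the $G_l,\gamma_l$ are independent standard Gaussian vectors and $D_l=\phi'(G_l)$. We used that $\langle y_l,h_l^\circ\rangle\to0$. In particular $|y_l|\to1$, so the budgets are met.

In the third pass, decompose $x_l$ along $x_l^\circ$, $\gamma_{l-1}$ and their orthogonal complement. This gives
$$W_lx_l=\widetilde G_l+w_lD_l\gamma_l+o(1),\qquad w_l=\lim\langle x_l,\gamma_{l-1}\rangle,$$
where $\widetilde G_l$ is a deterministic combination of $G_l$ and a fresh Gaussian vector. The decrease of the objective tends to $w_{L+1}$.

Put $q_l=\lim|x_l|^2$ and $\rho_l=\lim|x_l-x_l^\circ|$. At layer $L-j+1$ we have $(w_l,q_l,\rho_l)=(0,1,0)$. Suppose $0\le w_i\le2H$ for all $i\le l$.

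While $q_l$ is near one, $\nu_l=1+O(H^2)$ and $u:=\nu_l(w_l+\beta_l)=O(H)$. Expand $\phi(\nu_l\widetilde G_l+uD_l\gamma_l)$ to first order. The linear term is orthogonal to every function of $(G_l,\widetilde G_l)$, and the remainder is $O(H^2)$ in $L^2$. Hence $q_{l+1}=V(q_l)+O(H^2)$, and stability keeps $q_l=1+O(H^2)$.

Let $G^*$ be $\widetilde G_l$ scaled to unit variance. Then $\|G^*-G_l\|\le\rho_l+CH^2$. The identity in (9), together with $\sum kf_k^2=1$, gives $\|\phi(G^*)-\phi(G_l)\|\le\|G^*-G_l\|$. The same expansion therefore yields
$$\rho_{l+1}\le\sqrt{\rho_l^2+CH^2}+CH^2.$$
So $\rho_l\le CH\sqrt j+CH^2j\le C\sqrt H$. Integration by parts in $\gamma_l$ now gives
$$w_{l+1}=u\,\mathbb E[D_l\phi'(h_l)]=u\big(1-\tfrac12\|\phi'(G^*)-D_l\|^2+O(H)\big)=(w_l+\beta_l)(1+O(H)).$$
For small $c_0$, any product of at most $j$ factors $1+O(H)$ lies in $[1/2,2]$. This closes the induction and gives $w_{L+1}\ge H/2$. ∎

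*Proof of Theorem 3.* For the current weights let $y_L=\phi'(h_L)\,d\,\nabla E(x_{L+1})$ and $y_l=\phi'(h_l)\,\widetilde W_{l+1}^Ty_{l+1}$. Write $y_l=\vartheta_lh_l+y_l^\perp$ with $y_l^\perp$ orthogonal to $h_l$. Then $\nabla_l=y_lx_l^T/d$ and $|x_l|=|h_l|$, so
$$\|\nabla_l\|_F=|h_l||y_l|,\qquad\|S_l\|_F^2=\tfrac12|h_l|^2|y_l^\perp|^2.$$

For all orthogonal weights, $|x_l|$ and $|y_l|$ are bounded by a constant $C_L$ that does not depend on $d$. Since $\|a\|_\infty\le\sqrt d\,|a|$, the backward recursion shows that the gradient is $C_L\sqrt d$-Lipschitz in Frobenius norm, after enlarging $C_L$. As $\Delta\sqrt d\to0$, each step lowers $E$ by at least $\frac\Delta2\sum_l\|S_l\|_F^2$ for large $d$.

Let $J_k$ be the sum of $\Delta\sum_l\|S_l\|_F^2$ over the first $k$ steps. The preceding bound and Cauchy–Schwarz give
$$J_k\le2(E^{(0)}-E^{(k)}),\qquad\sum_l\|\widetilde W_l^{(k)}-W_l\|_F^2\le tJ_k.\tag{20}$$
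Each truncated run uses $O(LT)=o(d)$ queries. By a union bound, Theorem 1 with $\delta=\sqrt t$ holds at all steps with probability tending to one.

We claim that $J_k\le C_3\sqrt t$ and $\max_{l\le L}|x_l|\le3/2$ at every step, for a large constant $C_3$. Both hold initially. One step changes these quantities by $o(1)$, so at the next step (20) gives
$$\sum_l\eta_l^2\le8C_3t^{3/2}\le\eta_*^2,$$
provided $t_*$ is small. Since $\min(1/j,\rho\sqrt j)\le\rho^{2/3}$, every $\Lambda(\eta_1,\dots,\eta_l)$ is at most $2C_3^{1/3}\sqrt t$. Theorem 1 then gives
$$J_k\le2(E^{(0)}-E^{(k)})\le2\big(2CC_3^{1/3}+1\big)\sqrt t\le C_3\sqrt t.$$
It also places the empirical law of every $h_l$ within $C\sqrt t$ of $\mathcal N(0,1)$, so $1/2\le|h_l|\le3/2$. This proves the claim and the bound on the objective.

It remains to control the radial parts $\vartheta_l$. Since $\widetilde W_{l+1}^Th_{l+1}=\phi(h_l)$,
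$$\vartheta_l=\vartheta_{l+1}\frac{\langle h_l,\phi(h_l)\phi'(h_l)\rangle}{|h_l|^2}+O(|y_{l+1}^\perp|).$$
The fraction is continuous in 2-Wasserstein distance and equals $V'(1)$ at $\mathcal N(0,1)$. For small $t_*$, therefore, $|\vartheta_l|\le\lambda|\vartheta_{l+1}|+C|y_{l+1}^\perp|$. Together with $|\vartheta_L|\le C$, this gives
$$\sum_l\|\nabla_l\|_F^2\le C\Big(1+\sum_l\|S_l\|_F^2\Big).$$
The time average is at most $C(1+J_T/(T\Delta))\le C/\sqrt t$.

By Markov's inequality, at least half of the steps satisfy $\min_l\|\nabla_l\|_F^2\le2C/(L\sqrt t)$. For $E(x)=-\langle v,x\rangle$ with $v\in\{\pm1\}^d$, we have $|y_L|=|\phi'(h_L)|\ge1/2$, so $\|\nabla_L\|_F\ge1/4$ at every step. The bound on the ratio follows. ∎
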